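# Learning to Add and Multiply Exactly with Neural Networks from Random Input–Output Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that a neural network learns to multiply exactly require supervision of the intermediate steps of an algorithm. Networks trained only on operands and results tend to fail on the middle digits, or on rare inputs with long carries. Is intermediate supervision necessary? We prove that it is not.

Our autoregressive network has one random ReLU layer and linear output heads, each of which also receives the normalized errors of the earlier heads. All heads are trained simultaneously, each by gradient descent on its own next-digit squared loss. A single network of width $\mathcal O(\ell^2\log\ell)$, trained for $\mathcal O(\ell^5)$ steps on $\mathcal O(\ell^2\log \ell)$ uniformly random examples and decoded with a beam of width $\mathcal O(\ell)$, multiplies *all* $4^\ell$ pairs of $\ell$-bit numbers correctly with high probability. The same procedure exactly learns addition, permutations, and the step function of a Subtract and Branch if Negative (SBN) machine. The proof has two parts. Error feedback lets gradient descent find exponentially ill-conditioned identities in polynomial time, and an inequality for the digits of a product extends these identities from a random sample to every input.

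## 1 Introduction

Multiplication is a standard test of whether neural networks can learn algorithms. Back de Luca, Giapitzakis and Fountoulakis [1] proved that an ensemble of infinitely wide two-layer networks can learn to add, multiply and execute SBN instructions exactly. Their training set lists the bit-level rules of the algorithm in an orthogonal encoding, so its designer must already have the algorithm. They ask whether exact learning survives correlated examples, and whether it is possible from only partial input–output traces.

We answer both questions for addition and multiplication, using no traces at all. The learner sees random operands and the result. It is not told which input bits belong to which operand, what their place values are, or that carries exist.

There are two obstacles. First, a middle digit of a product has exponentially small correlation with every other digit and with every parity of the input bits. Second, random samples omit the difficult inputs. With high probability, polynomially many random additions contain no carry chain longer than $\mathcal O(\log \ell)$, yet an exact learner must handle chains of length $\ell$.

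**Contributions.**

1. **Discovery of place value by gradient descent.** Suppose the output of a task consists of binary expansions of low-degree polynomials in the input bits. After polynomially many gradient steps, beam search is correct on every input whose statistical leverage is small relative to the beam width (Theorem 5.1).
2. **Exact learning from random examples.** For addition and multiplication, a small uniform sample gives *every* input small leverage. This yields exact learning in polynomial time (Theorem 6.2). To our knowledge, it is the first such guarantee for multiplication by a gradient-trained network without intermediate supervision.
3. **Lower bounds.** Applied once to the raw bits, the Neural Tangent Kernel (NTK) predictor needs exponentially many examples to multiply. Our own network needs exponential time to fit the middle digit if error feedback is removed, and exponentially many examples to be exact under greedy decoding (Proposition 6.4).

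## 2 Literature review

The closest work is [1], which was extended to graph algorithms in [2]. Both train on explicit instructions. Malach [3] shows that next-token predictors can learn general computations from chains of thought. Papazov, D'Angelo and Flammarion [4] train controllers on traces of an expert's reads, writes and moves, and verify that controllers extracted from the trained models add and multiply exactly. All of these results use intermediate steps.

Without such steps, the evidence has been empirical. The Neural GPU [5] learns binary arithmetic on random inputs but fails on structured inputs and long carries [6]. Bai et al. [7] find that standard Transformer training stalls on the middle digits of a product. They repair this by supervising running sums, and ask for a remedy that is not specific to the task. Maltoni and Ferrara [8] suggest that small language models do arithmetic by regression on numerical values. György et al. [9] argue for exactness as a learning goal, and show that symmetric learners can need exponentially many random examples to reach it.

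We use several known ideas. Regression on earlier prediction errors is the innovations algorithm [10]. Our model combines it with sparse initialization [11], batch normalization [12] and decoupled training [13]. Its limiting score is closely related to the Christoffel–Darboux polynomial, which Marx et al. [14] minimize to approximate a function from its graph. Searching such a score coordinate by coordinate resembles sphere decoding [15]. The sampling argument follows [16], and the treatment of digits by bilinear exponential sums is standard in number theory [17].

## 3 Notation and preliminaries

Fix an integer $d\ge2$ and let $n\ge d$. Constants $C,c>0$, and those implicit in asymptotic notation, depend only on $d$. The Walsh characters on $\{0,1\}^n$ are $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, of degree $|S|$. Let $V$ be the span of the characters of degree at most $d$, and let $D=\dim V=\mathcal O(n^d)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm under the uniform distribution.

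**Model.** The hidden layer has $M$ independent units and stays fixed. Unit $i$ has a uniformly random set $S_i$ of $d$ input coordinates, weights $\omega_{ij}$ uniform on $[-1,1]$, and a bias $b_i$ uniform on $[-d,d]$. It computes
$$\phi_i(x)=\frac1{2d\sqrt M}\operatorname{ReLU}\Big(\sum_{j\in S_i}\omega_{ij}(-1)^{x_j}+b_i\Big).$$
Thus $\phi_i\in V$ and $\|\phi(x)\|\le1$. Given $x$ and a candidate output $z\in\mathbb R^m$, the heads compute, for $k=1,\dots,m$,
$$h_k=w_k^\top\phi(x)+\sum_{j<k}a_{kj}u_j,\qquad u_k=\frac{z_k-h_k}{s_k}. \tag{1}$$
Here $h_k$ predicts the next digit, and $u_k$ is its error divided by a normalization constant $s_k$.

**Training.** Let $\mathcal D$ consist of $N$ examples $(x,f(x))$ of a map $f:\{0,1\}^n\to\{0,1\}^m$. To keep the normalization well defined, replace each example by the $2m$ slightly perturbed copies $(x,f(x)\pm\varepsilon\sqrt m\,e_j)$, where the $e_j$ are the standard basis vectors and $0<\varepsilon\le1$.

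Let $H_k$ be the space of functions $g(x,z)=P(x)+\sum_{j\le k}v_jz_j$ with $P\in V$, and put $H=H_m$. The mean of $g^2$ over the perturbed batch is
$$\|g\|_\varepsilon^2=\|g\|_{\mathcal D}^2+\varepsilon^2\|v\|^2,\qquad\text{where}\quad \|g\|_{\mathcal D}^2=\frac1N\sum_{(x,z)\in\mathcal D}g(x,z)^2 .$$
All $w_k$ and $a_{kj}$ start at zero. Each forward pass sets $s_k=\|z_k-h_k\|_\varepsilon\ge\varepsilon$. Every head then takes a gradient step of size $1/m$ on $\frac12\|z_k-h_k\|_\varepsilon^2$, with respect to its own weights only. After training, one more forward pass fixes the $s_k$.

**Decoding.** The score of a prefix $z_1,\dots,z_k$ is $\sum_{j\le k}u_j(x,z)^2$, which is its Gaussian negative log-likelihood up to constants. Beam search of width $B$ extends each retained prefix by $0$ and by $1$, and keeps the $B$ extensions of lowest score. It returns the complete string of lowest score. Ties are broken lexicographically.

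We use the matrix Chernoff bound in the following form.

**Theorem 3.1** (Tropp [18]). *Let $\xi_1,\dots,\xi_N\in\mathbb R^r$ be i.i.d., with $\|\xi_i\|^2\le K$ and $\mathbb E\,\xi_i\xi_i^\top\succeq\mu I$. Then $\frac1N\sum_i\xi_i\xi_i^\top\succeq\frac\mu2I$ with probability at least $1-re^{-N\mu/(8K)}$.*

## 4 Algorithmic instructions as polynomial identities

**Polynomial tasks.** We call $f$ a *polynomial task* if its output splits into consecutive words such that the integer value of each word, read with the most significant digit first, is a function in $V$. The learner knows neither these functions nor the word boundaries.

**Arithmetic instructions.** A *register* is an ordered list of distinct input coordinates, read as an integer. We call $f$ an *arithmetic instruction* if each output word is one of the following:

- a single bit that depends on at most $d$ input bits;
- the $(\ell+1)$-bit sum of two $\ell$-bit registers;
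- the $2\ell$-bit product of two $\ell$-bit registers.

All registers are pairwise disjoint, and $\ell$ may vary between words. Every arithmetic instruction is a polynomial task.

Permutations, addition and multiplication are arithmetic instructions with $d=2$. The template programs of [1] are covered as well. If their blocks have at most $s$ bits and at most $t$ templates write to any coordinate, then each bit of the next state depends on at most $st$ bits. Both numbers are constant for the SBN machine of [1].

### 4.1 Algorithmic example: binary multiplication

Let $z_1,\dots,z_m$ be the digits of $pq$, where $m=2\ell$, and consider the remainders
$$r_k=2^{k-m}pq-\sum_{j\le k}2^{k-j}z_j\ \in H_k .$$
On correct outputs $0\le r_k<1$, the next digit is $\mathbf 1[r_k\ge\frac12]$, and $r_m=0$. A wrong prefix shifts $r_k$ by a nonzero integer. So $r_k$ is a useful hidden state, and it is linear in quantities the network can see.

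Its coefficients are exponentially large, however, and gradient descent cannot reach them directly. Feedback lets head $k$ reuse the cancellations already learned by earlier heads, so that large coefficients arise as products of moderate weights.

## 5 Exact learnability Part I: behavior of the trained predictor

This part is deterministic. It needs one condition on the hidden layer and the training inputs, which we verify in Part II.

**Assumption 1.** There is $\lambda\in(0,1]$ such that every $P\in V$ equals $w^\top\phi$ for some $w$ with $\|w\|^2\le\|P\|_{\mathcal D}^2/\lambda$.

The *leverage* of a test input is
$$\kappa(x)=\sup\{g(x,f(x))^2:\ g\in H,\ \|g\|_{\mathcal D}\le1\}\in[1,\infty].$$

**Theorem 5.1** (Trained predictor behavior). *Let $f$ be a polynomial task, let Assumption 1 hold, and let $\varepsilon\le2^{-m}/B$. After any number*
$$T\ge C\,\frac{m^2}{\lambda}\log\frac{2m}{\lambda\varepsilon}$$
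*of training steps, beam search of width $B$ returns $f(x)$ for every $x$ with $\kappa(x)\le B^2/25$.*

*Proof outline.* Training makes $u_1,\dots,u_m$ nearly orthonormal and nearly orthogonal to $V$. Once the earlier heads have done so, the next head faces a well-conditioned problem. Any $g\in H_k$ that is small on the data then has small coefficients on $u_1,\dots,u_k$, so it varies little among prefixes of low score. Applying this to the remainders of Section 4.1 shows that at most $B$ prefixes can compete with the correct one, and that no wrong prefix competes at the end of a word. The full proof is in Appendix A. ∎

## 6 Exact learnability Part II: high-probability guarantee

It remains to bound the leverage of all inputs, including those that look nothing like the sample.

**Theorem 6.1** (Worst case versus average). *For every arithmetic instruction $f$ and every $g\in H$,*
$$\max_x\,g(x,f(x))^2\le Cn^d\;\mathbb E_x\,g(x,f(x))^2 .$$

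*Proof outline.* We show that the digits of a word are linearly independent modulo $V$, with constants uniform in $\ell$, apart from the place-value identity and the few lowest digits. For a product, digits far from both ends are nearly orthonormal and nearly orthogonal to $V$. Any further approximate relation must therefore survive near one end as $\ell\to\infty$. Multipliers close to $-1$ in the $2$-adic sense exclude the low end, and multipliers close to $1$ in the real sense exclude the high end. The full proof is in Appendix B. ∎

This gives our main result.

**Theorem 6.2** (Exact learning from random examples). *Let $f$ be an arithmetic instruction and let $\delta\in(0,1)$. Draw $N$ training inputs independently and uniformly, and take*
$$N,M\ge Cn^d\log\frac n\delta,\qquad B=\lceil Cn^{d/2}\rceil,\qquad \varepsilon=2^{-m}/B,\qquad T\ge Cn^dm^2(m+\log n).$$
*With probability at least $1-\delta$, the trained network returns $f(x)$ for all $x\in\{0,1\}^n$.*

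**Remark 6.1.** For $\ell$-bit addition and multiplication, take $d=2$. The sample size and width are then $\mathcal O(\ell^2\log(\ell/\delta))$, the beam has width $\mathcal O(\ell)$, and training takes $\mathcal O(\ell^5)$ steps. For the SBN machine, the examples are uniformly random states paired with their successors. The learned step is correct on every state, so iterating it executes every program that fits in memory, for any number of steps.

Theorem 6.1 does not extend to all polynomial tasks. For example, the leading digit of $p+1$ is nonzero on just one input. For general tasks, such as matrix multiplication or the sum of many numbers, we have the following guarantee.

**Theorem 6.3.** *Let $f$ be any polynomial task. Take $M$ as above, $N\ge C(n^d\log(n/\delta)+m)$ uniform examples, $B=10N$, $\varepsilon=2^{-m}/B$ and $T\ge Cn^dm^2(m+\log N)$.*

1. *The probability of an error, over training and a uniform test input, is at most $\delta+2(D+m)/N$.*
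2. *There are at most $D+m$ input–output pairs of $f$ such that, once they are added to the training set, the network is correct on all inputs with probability at least $1-\delta$.*

Theorems 6.2 and 6.3 are proved in Appendix C. The next result, proved in Appendix D, explains our three departures from the model of [1].

**Proposition 6.4.** *Consider $\ell$-bit multiplication for large $\ell$, and call the digit of weight $2^{\ell-1}$ the middle digit.*

1. ***Without autoregression.** Let $\Theta(x,x')$ depend only on $x^\top x'$ and the Hamming weights of $x$ and $x'$, as the NTK of a fully connected network does. If thresholding $\sum_{i=1}^N\alpha_i\Theta(x,x^i)$ gives the middle digit for all $x$, with any real $\alpha_i$ and Boolean $x^i$, then $N\ge2^{\Omega(\ell)}$.*
2. ***Without error feedback.** Replace $u_j$ by $z_j$ in the formula for $h_k$. After $t$ steps, the head of the middle digit has population squared error at least $\frac14-C\sqrt\ell\,(t+1)2^{-\ell/20}$, although its space $H_{k-1}$ contains a predictor with error at most $\frac16+o(1)$.*
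3. ***Without search.** With $B=1$ and $N$ uniform examples, the network is exact with probability at most $\frac12+24N2^{-\ell}$.*

## 7 Limitations and future work

We have shown that gradient-trained networks can learn addition and multiplication exactly from random input–output examples in polynomial time. The result concerns a specific model. Its hidden layer is sparse and fixed, and gradients do not pass between heads. It does not cover ordinary Transformer training, although it suggests error feedback as a task-independent remedy for the plateau observed in [7].

We count operations on real numbers, and the normalization resolves exponentially small errors. Appendix A shows that updates accurate to polynomially many bits suffice, but we have no fixed-precision guarantee. The constant in Theorem 6.1 comes from a compactness argument and is not explicit.

As in [1], the operand length is fixed before training. Length generalization without traces remains open. So does division, whose defining identity multiplies input digits by output digits.

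# Appendix

## A Proof of the trained predictor behavior theorem

Under Assumption 1, $\|\cdot\|_\varepsilon$ is a Hilbert norm on $H$. Orthogonality and adjoints in this appendix refer to it. Let $\sigma_ku_k^*$ be the component of $z_k$ orthogonal to $H_{k-1}$, with $\|u_k^*\|_\varepsilon=1$ and $\sigma_k>0$. Its coefficient on $z_k$ is $1$, so $\sigma_k\ge\varepsilon$. The $u_k^*$ are orthonormal and orthogonal to $V$.

### A.1 Training

**Lemma A.1.** *After $T$ steps, with $T$ as in Theorem 5.1, $\sum_k\|u_k-u_k^*\|_\varepsilon\le\frac14$.*

*Proof.* Put $\beta=\lambda/(4m)$, $\rho=1-\beta$ and $\tau=\lceil C\beta^{-1}\log(1/(\beta\varepsilon))\rceil$. Let $E_k(t)=\sum_{j\le k}\|u_j-u_j^*\|_\varepsilon$ at time $t$. We prove by induction on $k$ that
$$E_k(t)\le\tfrac{\sqrt\lambda}4\,\rho^{\,t-k\tau}\qquad\text{for all }t\ge k\tau. \tag{2}$$
The case $k=0$ is trivial, and the case $k=m$ gives the lemma.

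Let $\theta_t$ be the weights of head $k$ at time $t$. Define
$$F_t(w,a)=w^\top\phi+\sum_{j<k}a_ju_j\in H_{k-1},$$
and define $F_*$ in the same way with $u_j^*$ in place of $u_j$. The vector $w$ stays orthogonal to the kernel of $w\mapsto w^\top\phi$, so we restrict both maps accordingly. Then $\|F_t\|^2\le m$, and by Assumption 1 the least singular value of $F_*$ is at least $\sqrt\lambda$. The update is
$$\theta_{t+1}=\theta_t+\tfrac1mF_t^\top(z_k-F_t\theta_t).$$
Since $\|I-F_t^\top F_t/m\|\le1$ and $\|z_k\|_\varepsilon\le\sqrt2$, we have $\|\theta_t\|\le2t$ at all times.

Write $z_k=F_*\theta^*+\sigma_ku_k^*$, where $\|\theta^*\|\le\sqrt{2/\lambda}$. The range of $F_t$ lies in $H_{k-1}$, so $F_t^\top u_k^*=0$. Hence
$$\theta_{t+1}-\theta^*=\big(I-\tfrac1mF_t^\top F_t\big)(\theta_t-\theta^*)+\tfrac1mF_t^\top(F_*-F_t)\theta^* .$$

Let $t_0=(k-1)\tau$ and $t\ge t_0$. By induction, $\|F_t-F_*\|\le E_{k-1}(t)\le\frac{\sqrt\lambda}4\rho^{t-t_0}$. Therefore $F_t^\top F_t\succeq\frac\lambda2I$, and the last term above has norm at most $\frac12\rho^{t-t_0}$. In particular,
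$$\|\theta_{t+1}-\theta^*\|\le(1-2\beta)\|\theta_t-\theta^*\|+\rho^{t-t_0}. \tag{3}$$
Set $A=2m\tau+1/\beta$. Then $\|\theta_{t_0}-\theta^*\|\le A$ and $(1-2\beta)A+1\le\rho A$. So (3) gives $\|\theta_t-\theta^*\|\le A\rho^{t-t_0}$, and consequently
$$\|z_k-h_k-\sigma_ku_k^*\|_\varepsilon=\|(F_*-F_t)\theta^*-F_t(\theta_t-\theta^*)\|_\varepsilon\le(1+\sqrt mA)\rho^{t-t_0}.$$

Normalizing the two vectors $z_k-h_k$ and $\sigma_ku_k^*$ multiplies their distance by at most $2/\sigma_k\le2/\varepsilon$. Thus $E_k(t)\le5\sqrt mA\varepsilon^{-1}\rho^{t-t_0}$. Since $m$ and $1/\lambda$ are at most $1/\beta$, a large enough constant in $\tau$ gives $5\sqrt mA\varepsilon^{-1}\rho^\tau\le\sqrt\lambda/4$. This proves (2). ∎

If training stops at time $m\tau$, both (3) and the bound $\|\theta_t\|\le2t$ survive an error of norm $\frac12\rho^{m\tau}$ in each update. For the parameters of Theorem 6.2, this tolerance is $2^{-\mathcal O(m(m+\log n))}$.

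### A.2 Decoding

By Lemma A.1, for all $\alpha\in\mathbb R^k$ and $P\in V$,
$$\Big\|\sum_{j\le k}\alpha_ju_j\Big\|_\varepsilon\le\tfrac54\|\alpha\|,\qquad\Big\|P+\sum_{j\le k}\alpha_ju_j\Big\|_\varepsilon\ge\tfrac34\|\alpha\|. \tag{4}$$
Fix $x$ with $\kappa(x)\le B^2/25$, which forces $B\ge5$. Let $z=f(x)$ and $u_{\le k}=(u_1,\dots,u_k)$. The definition of leverage and the first bound in (4) give
$$\|u_{\le k}(x,z)\|=\sup_{\|\alpha\|=1}\sum_{j\le k}\alpha_ju_j(x,z)\le\tfrac54\sqrt{\kappa(x)}\le B/4 .$$

Call $z'\in\{0,1\}^k$ a *rival* if its score is at most that of the correct prefix. The correct prefix counts as a rival. Every rival satisfies $\|u_{\le k}(x,z')-u_{\le k}(x,z)\|\le B/2$.

Each $u_j\in H_j$ has a nonzero coefficient on $z_j$, so every $g\in H_k$ can be written as $P+\sum_{j\le k}\alpha_ju_j$. The second bound in (4) then gives
$$|g(x,z')-g(x,z)|\le\tfrac{2B}3\|g\|_\varepsilon\qquad\text{for every rival }z'. \tag{5}$$

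Consider a word of length $r$ and value $P\in V$, of which the first $i$ digits lie in the prefix. Let $U(z)$ be the integer formed by those digits. Its coefficient vector has norm at most $2^m$.

If $i=r$, then $g=U-P$ vanishes on the data, so $\|g\|_\varepsilon\le1/B$. By (5), $|U(z')-U(z)|<1$. Hence every rival is correct on all completed words.

If $i<r$, then $g=U-2^{i-r}P+\frac12$ lies in $[-\frac12,\frac12]$ on the data, so $\|g\|_\varepsilon^2\le\frac14+\frac1{25}<(\frac35)^2$. By (5), $|U(z')-U(z)|\le2B/5$.

There are therefore at most $4B/5+1\le B$ rivals of each length, and the correct prefix never leaves the beam. At length $m$, the only rival is $f(x)$. This proves Theorem 5.1. ∎

## B Proof of the worst-case versus average inequality

Consider two uniform $\ell$-bit registers $p=\sum_i2^ip_i$ and $q=\sum_i2^iq_i$. Let $\zeta_k$ be $+1$ or $-1$ according to whether the digit of weight $2^k$ in the result is $0$ or $1$. Let $V_+$ be spanned by the characters that have degree at most $d$ or involve only the $d$ lowest bits of $p$ and $q$. Let $\Pi$ be the orthogonal projection onto $V_+$ in $L^2$.

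**Lemma B.1.** *There are $\gamma>0$ and $\ell_0$, depending only on $d$, such that the following holds for both addition and multiplication. If $\ell\ge\ell_0$ and $G=\sum_kv_k\zeta_k$, where the sum omits the leading digit and the $d$ lowest digits, then*
$$\gamma\|v\|\le\|G-\Pi G\|_2\qquad\text{and}\qquad\|G\|_2\le\|v\|/\gamma .$$

*Proof of Theorem 6.1 from the lemma.* Let $V'$ be spanned by $V$, the spaces $V_+$ of all register pairs, and all characters of each pair with $\ell<\ell_0$. It is spanned by $\mathcal O(n^d)$ characters, so $\max|P'|\le Cn^{d/2}\|P'\|_2$ for $P'\in V'$.

Single-bit words, words with $\ell<\ell_0$, and the $d$ lowest digits of the other words all contribute elements of $V'$. The place-value identity expresses each leading digit through the other digits of its word and an element of $V$. Hence
$$\bar g(x):=g(x,f(x))=P'+\sum_r(G_r-\mathbb EG_r),$$
where $P'\in V'$ and each remaining word contributes one $G_r$ as in the lemma. Let $v$ collect their coefficients, of which there are at most $n$.

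The component of $\bar g$ orthogonal to $V'$ is $\sum_r(G_r-\Pi G_r)$. Its terms have mean zero and depend on disjoint variables, so $\gamma\|v\|\le\|\bar g\|_2$. For the same reason, $\sum_r(G_r-\mathbb EG_r)$ has $L^2$ norm at most $\|v\|/\gamma$, and so $\|P'\|_2\le(1+\gamma^{-2})\|\bar g\|_2$. Therefore
$$\max|\bar g|\le Cn^{d/2}\|P'\|_2+2\sqrt n\,\|v\|\le Cn^{d/2}\|\bar g\|_2 .\qquad∎$$

### B.1 Proof of Lemma B.1 for addition

Write $\hat p_i,\hat q_i,\hat c_i$ for the $\pm1$ forms of the input bits and of the carry into position $i$. Then $\hat c_0=1$ and
$$\hat c_{i+1}=\tfrac12(\hat p_i+\hat q_i)+\tfrac12(1-\hat p_i\hat q_i)\hat c_i,\qquad\zeta_k=\hat p_k\hat q_k\hat c_k\quad(k<\ell).$$
Every character in $\zeta_k$ has highest position $k$. So these digits have disjoint Walsh supports, and $\|G\|_2=\|v\|$.

For $k\ge d$, the recursion shows that $\zeta_k$ has coefficient $\pm2^{-d}$ on $\hat p_{k-d}\prod_{k-d<i\le k}\hat p_i\hat q_i$. This character lies outside $V_+$. Hence $\|G-\Pi G\|_2\ge2^{-d}\|v\|$. ∎

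### B.2 Correlations between the digits of a product

The *depth* of digit $k$ is $\Delta_k=\min(k+1,2\ell-k)$. Each depth in $\{1,\dots,\ell\}$ occurs twice.

**Lemma B.2.** *Let $i\le s\le\ell$. Except with probability $3\cdot2^{i-s}$, the $i$ leading digits of $pq$ agree with those of the $2s$-bit product of the $s$ leading bits of $p$ and $q$. The same holds for uniform real operands in $[0,1)$.*

*Proof.* Put $X=p/2^\ell$ and $Y=q/2^\ell$. Truncation lowers $XY$ by less than $2^{1-s}$. A disagreement therefore requires $XY\in[t,t+2^{1-s})$ for some positive multiple $t\le Y$ of $2^{-i}$. Given $Y>0$, there are at most $2^iY$ such $t$, and each event has probability at most $2^{1-s}/Y+2^{-\ell}$. For real operands, the term $2^{-\ell}$ is absent. ∎

We view a function of $(p,q)$ as a $2^\ell\times2^\ell$ matrix. For such a matrix $A$ and functions $a,b$ bounded by $1$, we have $|\mathbb E[a(p)b(q)A]|\le2^{-\ell}\|A\|$.

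**Lemma B.3.** *For every $k$, and every $j<k$,*
$$2^{-\ell}\|\zeta_k\|\le C\ell^22^{-\Delta_k/2},\qquad2^{-\ell}\|\zeta_j\zeta_k\|\le C\ell^22^{-\Delta_k/2}, \tag{6}$$
*where the product is entrywise. Moreover, for every character $\chi$,*
$$|\mathbb E\chi\zeta_k|\le C2^{-\Delta_k/20},\qquad\|\Pi\zeta_k\|_2\le C2^{-\Delta_k/20},\qquad|\mathbb E\zeta_j\zeta_k|\le C2^{-\max(\Delta_j,\Delta_k)/20}. \tag{7}$$

*Proof.* **Step 1: the bounds (6).** Put $R=2^{k+1}$. As a function of $t=pq$, the digit $\zeta_k$ is a square wave modulo $R$. Its Fourier coefficient at an odd frequency $h$ has modulus $2/(R|\sin(\pi h/R)|)$, and the other coefficients vanish. The moduli thus sum to $\mathcal O(\ell)$. For $\zeta_j\zeta_k$ they sum to $\mathcal O(\ell^2)$. This product changes sign under $t\mapsto t+2^k$, so it too has only odd frequencies.

For odd $h$, the $R\times R$ matrix $(e^{2\pi\mathrm i hpq/R})$ is $\sqrt R$ times a unitary matrix. If $R\le2^\ell$, the corresponding $2^\ell\times2^\ell$ matrix is tiled by it and has norm $2^\ell/\sqrt R$. If $R>2^\ell$, it is a submatrix and has norm at most $\sqrt R$. In both cases the norm is at most $\sqrt2\cdot2^{\ell-\Delta_k/2}$, which proves (6).

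**Step 2: pairs.** Let $\Delta=\max(\Delta_j,\Delta_k)$. We claim that
$$|\mathbb E\zeta_j\zeta_k|\le C\ell^22^{-\Delta/16}. \tag{8}$$
If $\Delta_k\ge\Delta/8$, this follows from (6). Otherwise $\Delta_j=\Delta$, and since $k>j$, digit $k$ is the $i$-th leading digit for some $i<\Delta/8$.

Take $s=\lceil\Delta/4\rceil$. By Lemma B.2, $\zeta_k$ equals a $\pm1$ function of the $s$ leading bits of each operand, except with probability $3\cdot2^{-\Delta/8}$. That function is a sum of $2^s$ products $a(p)b(q)$ with $|a|,|b|\le1$. By (6), its correlation with $\zeta_j$ is at most $C\ell^22^{s-\Delta/2}$. This proves (8).

**Step 3: removing the dependence on $\ell$.** Let $\Delta$ be the largest depth in the quantity to be bounded in (7). If $\ell\le4\Delta$, then $\ell^2$ and $\dim V_+$ are polynomial in $\Delta$. So (7) follows from (6), (8) and Parseval's identity.

If $\ell>4\Delta$, consider two independent short multiplications, one of the $2\Delta$ lowest bits of the operands and one of the $2\Delta$ leading bits. Replace each digit involved by the digit at the same end, and of the same depth, in the appropriate short product. A low digit is unchanged. By Lemma B.2, a leading digit changes by at most $C2^{-\Delta/2}$ in $L^2$.

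Each replacement depends on $4\Delta$ bits, and the number of characters of $V_+$ on those bits is polynomial in $\Delta$. Now apply (6) and (8) with $2\Delta$ in place of $\ell$. If two digits come from different short products, use their independence and bound the mean of the deeper one by (6). This proves (7). ∎

### B.3 Proof of Lemma B.1 for multiplication

By (7), $\sum_{j\ne k}|\mathbb E\zeta_j\zeta_k|\le C$. This gives the upper bound on $\|G\|_2$.

Suppose the lower bound fails. Then there is a sequence $\ell\to\infty$ with unit vectors $v$ such that $\|G-\Pi G\|_2\to0$. Pass to a subsequence along which
$$v_k\to\bar v_k\quad(k\ge0),\qquad v_{2\ell-i}\to b_i\quad(i\ge1).$$
We have $\bar v_k=0$ for $k<d$, $b_1=0$, and $\sum_ib_i^2\le1$. We show that all these limits vanish.

Let $A$ be a fixed finite combination of characters outside $V_+$, with bit positions counted from one end of the operands. Then
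$$\sum_kv_k\,\mathbb E[A\zeta_k]=\mathbb E[A(G-\Pi G)]\longrightarrow0. \tag{9}$$
By (7) and dominated convergence, we may take the limit in (9) term by term, indexing the digits by end and depth.

**The low end.** Fix $k\ge d$ and take
$$A=\mathbf 1[q\equiv-1\bmod 2^{k+1}]\;(-1)^{p_0+\dots+p_k}.$$
All its characters contain $p_0,\dots,p_k$, so they lie outside $V_+$. Every digit other than $k$ contributes zero to the limit in (9):

- For $j<k$, flipping $p_k$ negates $A$ and preserves $\zeta_j$.
- For $k<j<\ell$, flipping $p_j$ preserves $A$. It negates $\zeta_j$ wherever $A\ne0$, because $q$ is odd there.
- A leading digit of fixed depth has correlation tending to zero with $A$, by Lemma B.2 and $\mathbb EA=0$.

Wherever $A\ne0$, we have $pq\equiv-p\bmod2^{k+1}$, and hence
$$\zeta_k=(-1)^{p_k}\big(2\cdot\mathbf 1[p\equiv0\bmod2^k]-1\big).$$
Thus $\mathbb E[A\zeta_k]=4^{-k}$, and (9) gives $\bar v_k=0$.

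**The high end.** For $t\in[0,1)$ with binary digits $t_1,t_2,\dots$, let $\Psi(t)=\sum_ib_i(-1)^{t_i}$. The series converges in $L^2[0,1]$. Let $X,Y$ be independent and uniform on $[0,1)$. The density $-\ln t$ of $XY$ is square integrable, so the series for $\Psi(XY)$ converges in $L^1$.

In (9), take $A$ to be a character of degree greater than $d$ in finitely many leading bits of the operands. For large $\ell$, each fixed low digit is independent of $A$. The terms of the leading digits converge to their real counterparts by Lemma B.2. We conclude that all Walsh coefficients of $\Psi(XY)$ of degree greater than $d$ vanish.

Fix $i\ge2$. Take the alternating sum of $\Psi(XY)$ over all settings of digits $i+1,\dots,i+d+1$ of $X$. This is an integrable function with no nonzero Walsh coefficient, so it vanishes almost everywhere. Thus, for almost every $Y$, and almost every $X$ in which those digits are zero,
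$$\sum_{w=0}^{2^{d+1}-1}(-1)^{|w|}\,\Psi\big((X+w2^{-i-d-1})Y\big)=0, \tag{10}$$
where $|w|$ is the number of ones in the binary expansion of $w$.

Choose such a $Y$ of the form $1/(1+\eta)$ with $0<\eta<2^{-d-2}$. For $X\in(2^{-i},2^{-i}(1+\eta))$, both $X$ and $X'=X+2^{-i}/Y$ lie in $[0,1)$ and have the required zero digits. Subtracting (10) at $X$ from (10) at $X'$ gives, for almost every such $X$,
$$\sum_w(-1)^{|w|}J\big((X+w2^{-i-d-1})Y\big)=0,\qquad\text{where }J(t)=\Psi(t+2^{-i})-\Psi(t). \tag{11}$$

All digits after the $i$-th cancel in $J$. Almost everywhere, $J=-2b_i$ on $(0,2^{-i})$ and $J=2b_i-2b_{i-1}$ on $(2^{-i},2^{1-i})$. In (11), the argument for $w=0$ lies in the first interval and all other arguments lie in the second. The signs sum to zero, so (11) says that the two values of $J$ are equal. That is, $b_{i-1}=2b_i$. Since $b_1=0$, every $b_i$ is zero.

**Conclusion.** Every coefficient of fixed depth tends to zero. By (7) and dominated convergence,
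$$\|\Pi G\|_2\le C\sum_k|v_k|2^{-\Delta_k/20}\to0,\qquad\|G\|_2^2=1+\sum_{j\ne k}v_jv_k\,\mathbb E\zeta_j\zeta_k\to1 .$$
This contradicts $\|G-\Pi G\|_2\to0$. ∎

## C Proofs of the high-probability guarantees

**Lemma C.1.** *If $M\ge Cn^d\log(n/\delta)$, then with probability at least $1-\delta/2$, every $P\in V$ equals $w^\top\phi$ for some $w$ with $\|w\|^2\le Cn^d\|P\|_2^2$.*

*Proof.* Let $\xi_i\in\mathbb R^D$ list the Walsh coefficients of $\sqrt M\phi_i$, so that $\|\xi_i\|\le1$. Negating $\omega_{ij}$ negates exactly the coefficients whose index set contains $j$. Hence $\mathbb E\xi_i\xi_i^\top$ is diagonal.

With probability at least $c$, all $\omega_{ij}$ are at least $1-\frac1{4d}$ and $b_i\in[-d+\frac12,-d+1]$. The unit is then active on exactly one setting of its $d$ inputs, with preactivation at least $\frac14$. So all coefficients indexed by subsets of $S_i$ have modulus at least $c$. A given set of size at most $d$ lies in $S_i$ with probability at least $n^{-d}$. Thus $\mathbb E\xi_i\xi_i^\top\succeq cn^{-d}I$.

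By Theorem 3.1, $\frac1M\sum_i\xi_i\xi_i^\top\succeq\frac c2n^{-d}I$ with the stated probability. The minimum-norm solution $w$ then satisfies the claim. ∎

*Proof of Theorem 6.2.* Let $\xi(x)$ list the values of an $L^2$-orthonormal basis of the space of functions $x\mapsto g(x,f(x))$ with $g\in H$. Theorem 6.1 says that $\|\xi(x)\|^2\le K$ for some $K=\mathcal O(n^d)$. The dimension of this space is $\mathbb E\|\xi\|^2\le K$. By Theorem 3.1, with probability at least $1-\delta/2$,
$$\|g\|_{\mathcal D}^2\ge\tfrac12\,\mathbb E_x\,g(x,f(x))^2\qquad\text{for all }g\in H .$$
On this event $\kappa(x)\le2K$ for every $x$. Together with Lemma C.1, it also gives Assumption 1 with $\lambda=cn^{-d}$. Theorem 5.1 completes the proof. ∎

*Proof of Theorem 6.3.* Apply Theorem 3.1 to the Walsh basis of $V$ and combine it with Lemma C.1. This gives Assumption 1 with $\lambda=cn^{-d}$, with probability at least $1-\delta$. Adding at most $D+m\le N$ examples at worst halves $\lambda$. By Theorem 5.1, it remains to show that $\kappa(x)\le4N^2$. Let $\xi(x)\in\mathbb R^{D+m}$ list the characters in $V$ and the digits of $f(x)$.

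For part 1, form the matrix whose rows are $\xi$ at the $N$ training inputs and at the test input. The orthogonal projection onto its column space has trace at most $D+m$, and its diagonal entries are exchangeable. If $\kappa(x)>N$, some vector in the column space has more than half of its squared norm on the test row. The diagonal entry of that row then exceeds $\frac12$. By Markov's inequality, this has probability at most $2(D+m)/(N+1)$.

For part 2, choose among the vectors $\xi(x)$ a basis of their span with maximum volume, as in [19], and add the corresponding examples. By Cramer's rule, every $\xi(x)$ is a combination of this basis with coefficients in $[-1,1]$. The Cauchy–Schwarz inequality gives $\kappa(x)\le2N(D+m)\le2N^2$ for every $x$. ∎

## D Proofs of the lower bounds

**Part 1.** Forster's theorem [20] states that a real $L\times L$ matrix with sign pattern $A\in\{\pm1\}^{L\times L}$ has rank at least $L/\|A\|$. By (6), this is at least $c2^{\ell/2}/\ell^2$ for $A=\pm\zeta_{\ell-1}$.

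Write $x^i=(p^i,q^i)$. Row $p$ of the matrix $\Theta((p,q),x^i)$ is determined by the Hamming weight of $p$ and its overlap with $p^i$. So this matrix has rank at most $(\ell+1)^2$. Subtracting the threshold, shifted slightly to avoid ties, adds at most one to the rank. Hence $N(\ell+1)^2+1\ge c2^{\ell/2}/\ell^2$.

**Part 2.** Let $z_k$ be the middle digit, and let $F$ map the weights of its head to $h_k$. Now $\|F\|^2\le2m$, so the weights have norm at most $2t$, as in Lemma A.1. Since $\|w^\top\phi\|_2\le\|w\|$, the bounds (7) give
$$|\mathbb E[\zeta_{\ell-1}(h_k-\tfrac12)]|\le C\sqrt\ell\,(t+1)2^{-\ell/20}.$$
The lower bound follows from $\mathbb E(z_k-h_k)^2\ge\frac14+\mathbb E[\zeta_{\ell-1}(h_k-\frac12)]$.

On correct outputs, the remainder $r_{k-1}\in H_{k-1}$ is the fractional part of $pq/2^\ell$. Its squared error as a predictor of $z_k$ is always at most $\frac14$. For odd $q$ it is uniform on a grid of $2^\ell$ points, so its mean squared error is $\frac1{12}+o(1)$. Averaging over the parity of $q$ gives at most $\frac16+o(1)$.

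**Part 3.** We use the symmetry argument of [9]. With $B=1$, the first output digit is chosen by the first head, whose training uses only the first digit $f_1$ of each label. Let $\pi$ swap $p_0$ and $p_1$. For $\ell\ge4$, the functions $f_1$ and $f_1\circ\pi$ differ at $(p,q)=(2^{\ell-1}+1,\,2^\ell-3)$. By Lemma B.2 with $i=1$ and $s=\ell-2$, they differ on at most a $48\cdot2^{-\ell}$ fraction of the inputs.

The laws of the hidden layer and of the training inputs are invariant under $\pi$. So the first head learns each of the two targets exactly with the same probability $P$. Couple the two runs by using the same hidden layer and inputs. Except with probability $48N2^{-\ell}$, they see the same labels, and then at most one of them succeeds. Hence $2P\le1+48N2^{-\ell}$. ∎
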